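\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\topic}[1]{\vspace{0.2cm}\noindent{\bf #1:}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tran}{Tran}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
{\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}}

\title{Almost-Linear Query Algorithms for Mixtures of\\ Multinomial Logits without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a mixture of $k$ multinomial logits on $n$ items. The learner repeatedly offers a slate of items and sees one random choice. It must then predict the choice distribution of every slate in total variation distance. For one logit, $\Theta(n\log n)$ queries are necessary and sufficient. For mixtures, earlier algorithms treat two components, assume non-degeneracy, or use superpolynomially many queries. We show that $n^{1+o(1)}$ queries and $n^{2+o(1)}$ time suffice for every fixed $k$ and accuracy, with no assumption on the mixing weights or the item weights. Hence the exponent of $n$ in the query complexity is $1$ for all $k$. In contrast, non-adaptive algorithms need $\Omega(n^{2k})$ queries, and algorithms restricted to slates of constant size need $\Omega(n^{2k-1})$. Our algorithm never identifies the components. Its main ingredient is a test on $2k+7$ items which certifies that each component either weights these items almost equally or ranks them monotonically. We use the test to compress the items into $n^{o(1)}$ bundles, on which the choice probabilities can be recovered by rational interpolation.
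\end{abstract}

\section{Background}

We study how to learn a choice model by offering sets of items and observing what is picked. The items are $[n]=\{1,\dots,n\}$, and a \emph{slate} is a nonempty set $S\subseteq[n]$. A \emph{multinomial logit} (MNL) gives each item a weight $a(i)>0$ and picks $i\in S$ with probability $a(i)/a(S)$, where $a(S)=\sum_{l\in S}a(l)$ \cite{luce}. A population with $k$ \emph{types} of users is described by a mixture of $k$ such models, or \emph{$k$-MNL}. It has mixing weights $w_1,\dots,w_k\ge0$ summing to $1$ and item weights $a_1,\dots,a_k$. Its choice distribution on $S$ is
\[
D_S(i)=\sum_{j=1}^k w_j\,\frac{a_j(i)}{a_j(S)},\qquad i\in S.
\]

\topic{The learning problem}
A \emph{query} names a slate $S$ and returns an independent sample from $D_S$. The type behind the sample is hidden, and a query may depend on earlier answers. We say that an algorithm \emph{learns $D$ to accuracy $\epsilon$} if it outputs a predictor $S\mapsto\widehat D_S$ with $\dtv(\widehat D_S,D_S)\le\epsilon$ for all $2^n-1$ slates at once. The predictor makes no further queries.

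We measure the error on choices because the parameters may be impossible to recover. For example, rankings are limits of MNLs, and the equal mixture of the rankings $1234$ and $2143$ makes the same choices as the equal mixture of $1243$ and $2134$ \cite{fishburn}. Accordingly, we allow types that nearly coincide, arbitrarily small mixing weights, and arbitrarily large ratios between item weights.

\subsection{Applications and connections to prior work}

Mixtures of logits are a standard model of demand, and with enough types they approximate every random utility model \cite{mt}. A guarantee on all slates is needed when the slate to be offered is chosen after learning, as in recommendation \cite{mnl}. For instance, suppose that items have prices in $[0,1]$. A slate that maximizes revenue under $\widehat D$ is then $2\epsilon$-optimal under $D$, for every price vector and every family of allowed slates. Since $n$ is typically far larger than $k$, our concern is how the number of queries grows with $n$.

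\section{Our Contributions}

\noindent{\bf Learning on all slates.}
We begin with what is known. Chierichetti, Kumar and Tomkins \cite{ckt} recovered an equal mixture of two MNLs from the exact choice distributions of $O(n)$ adaptively chosen slates. Tang \cite{tang} allowed unequal mixing weights under an identifiability condition. These works leave $k\ge3$ open. Chierichetti et al.\ \cite{rum} learn any random utility model, and hence any mixture, with $2^{\widetilde O(\sqrt n)}$ queries. Recently, Chierichetti et al.\ \cite{mnl} showed that the query complexity of a single MNL is $\Theta(n\log n/\epsilon^2)$. We show that any fixed number of types costs only a factor $n^{o(1)}$ more. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Reference & $k$ & Queries & Assumption\\ \hline
\cite{mnl} & $1$ & $\Theta(n\log n)$ & none\\ \hline
\cite{ckt} & $2$ & $O(n)$* & equal mixing weights\\ \hline
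\cite{tang} & $2$ & $O(n)$* & identifiability\\ \hline
\cite{rum} & any & $2^{\widetilde O(\sqrt n)}$ & none\\ \hline
Theorem~\ref{thm:main} & any fixed & $n\cdot2^{O(\sqrt{\log n})}$ & none\\ \hline
\end{tabular}
\caption{Algorithms for learning a $k$-MNL on all slates to constant accuracy. *: These bounds count slates whose whole choice distribution is given, and these algorithms recover the parameters.}
\label{tab}
\end{table}

\begin{theorem}[Informal]
For every fixed $k$ and $\epsilon$, an arbitrary $k$-MNL can be learned to accuracy $\epsilon$ with $n^{1+o(1)}$ queries in time $n^{2+o(1)}$.
\end{theorem}

By the lower bound of \cite{mnl} for $k=1$, the exponent of $n$ in the number of queries is optimal.

\topic{Our techniques}
The probability that a given item wins is a rational function of degree $k$ in the indicator vector of the slate. We fit its numerator and denominator by a linear program, using the classical linearization of rational fitting \cite{cl,wb}. The fitted denominator can be far from the true one. As in the analysis of Prony's method by Fan and Li \cite{fl}, we bound the final error directly and never compare the two. On $q$ items this step costs $q^{O(k)}$, so most of the work is to reduce $q$ from $n$ to $n^{o(1)}$.

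For a single MNL, one can group items of similar weight \cite{mnl}. For a mixture, we want to group two items if, \emph{in each type}, they have similar weights, or are both much heavier than the given item, or are both much lighter. Only polylogarithmically many groups are needed. However, the condition concerns individual types, and we only observe averages over types. We prove a rigidity lemma that overcomes this. If $2k+7$ items behave like a mixture of the uniform, the increasing and the decreasing model, then every type of non-negligible weight is close to one of these three. Any large set of items contains a long chain of such tuples, and the two middle items of a chain can safely be merged.

Grouping the items afresh for each possible winner would take about $n^2$ queries. We share the work through a randomly sampled range tree, in the style of \cite{bentley,clarkson}. The $k$ coordinates of this tree are the $k$ hidden orders of the items. We cannot sort by these orders, but we can list $k$ candidate ranks for an item by solving a sparse moment problem of constant size. This is enough to navigate the tree.

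\vspace{0.2cm}\noindent{\bf Lower bounds.}
Our algorithm is adaptive and offers large slates. Section~\ref{sec:lower} shows that if either feature is removed, then the exponent of $n$ grows linearly with $k$.

\section{Preliminaries}

Throughout, $k$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$. An MNL can be viewed as a random ranking: draw independent exponential variables with rates $a(i)$ and sort them in increasing order. The choice from a slate is its first item in this ranking.

A \emph{bundle} is a nonempty set $X\subseteq[n]$, treated as one item of weight $a_j(X)$. If we offer a union of disjoint bundles and record which bundle contains the choice, we obtain a $k$-MNL on the bundles. The \emph{winning probability} of $X$ against $T\subseteq[n]\setminus X$ is
\[
f_X(T)=\sum_{j=1}^k w_j\,\frac{a_j(X)}{a_j(X)+a_j(T)}.
\]

All tolerances are controlled by one integer $P$. We always assume that $P\ge2^{1+\sqrt{\log_2n}}$ and that $P$ exceeds a large constant depending on $k$. Then $P\ge2\ln n$, and
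\begin{equation}\label{eq:P}
\log_2n\le P,\qquad ne^{-P}\le1/P,\qquad \log_Pn\le\log_2P.
\end{equation}
A \emph{probe of accuracy $\delta$} is an estimate of some $f_X(T)$ with error at most $\delta$. By Hoeffding's inequality, $\lceil P^2/\delta^2\rceil$ queries yield a probe except with probability $2e^{-2P^2}$. Our lemmas assume that all probes are accurate, and they allow the errors to be adversarial.

\topic{Regular sets}
The \emph{position} of a bundle or item $X$ in type $j$ is $\theta_j(X)=\ln a_j(X)$. For a set $C$ of items, let $I_j(C)$ be the smallest interval containing their positions. Type $j$ is \emph{$P$-heavy} if $w_j\ge1/P$.

\begin{definition}
A set $C$ is \emph{$P$-regular for a bundle $X$} if, for every $P$-heavy type $j$, either $I_j(C)$ has length at most $1/P$ (we say $C$ is \emph{flat} in $j$), or $I_j(C)$ is at distance at least $P$ from $\theta_j(X)$.
\end{definition}

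Singletons are regular, and so are subsets of regular sets. Items in a regular set are interchangeable as competitors of $X$. The next lemma states this, and is proved in Appendix~\ref{app:win}. It extends $f_X$ to multisets by counting weights with multiplicity.

\begin{lemma}\label{lm:swap}
Let $C_1,\dots,C_h$ be disjoint and $P$-regular for $X$. Let $T,T'$ be multisets of at most $n$ items from their union, with equally many items from each $C_c$. Then $|f_X(T)-f_X(T')|\le(k+2)/P$.
\end{lemma}

\section{An Efficient Algorithm for Winning Probabilities}\label{sec:win}

In this section we learn the functions $f_X$, up to a small additive error, for all $X$ in a given family of bundles. We use three deterministic subroutines. The first finds regular sets.

\begin{lemma}\label{lm:cells}
Let $A$ be a set of items and $R$ a nonempty family of at most $r$ bundles, each disjoint from $A$. There is a procedure $\textsc{Cells}(A,R,P)$ that partitions $A$ into $(rP)^{O(1)}$ sets, each $P$-regular for every member of $R$. It uses $|A|(rP)^{O(1)}$ probes and operations. Each probe has accuracy $P^{-O(1)}$ and involves $O(1)$ items of $A$ and at most one member of $R$.
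\end{lemma}

The second locates a bundle in the hidden orders. For a set $R$ of items, write $\rk_j(X)=|\{u\in R:a_j(u)>a_j(X)\}|$.

\begin{lemma}\label{lm:ranks}
There are an integer $s=P^{O(1)}$, independent of $X$ and $R$, and a procedure $\textsc{Ranks}(X,R,P)$ that lists at most $k$ integers with the following properties.
\begin{enumerate}
\item For each listed $\rho$, there is a type in which at least $\rho$ items of $R\setminus X$ are strictly heavier than $X$, and at most $\rho+s$ of them are at least as heavy as $X$.
\item If $j$ is $P$-heavy and $|\theta_j(u)-\theta_j(X)|\ge P$ for all $u\in R$, then $\rk_j(X)\in[\rho,\rho+s]$ for some listed $\rho$.
\end{enumerate}
It uses $|R|P^{O(1)}$ probes and operations. Each probe has accuracy $P^{-O(1)}$ and involves $O(1)$ items of $R\setminus X$ and possibly the bundle $X$.
\end{lemma}

The third interpolates over a small number of bundles.

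\begin{lemma}\label{lm:lp}
Let $X,Y_1,\dots,Y_q$ be disjoint bundles. From $q^{O(1)}$ probes of accuracy $(qP)^{-O(1)}$, we can compute a function that equals $f_X(\bigcup_{c\in T}Y_c)$ up to $1/P$ for every $T\subseteq[q]$. Computing it and evaluating it take time $(qP)^{O(1)}$.
\end{lemma}

Algorithm~\ref{alg:tree}, started at $A=[n]$, builds a tree whose nodes are sets of items. Each node has a set $R$ of \emph{references} and a partition into \emph{cells}. The \emph{labels} of a bundle $X$ at the node are the numbers $\lfloor\rho/s\rfloor$ and $\lfloor\rho/s\rfloor+1$, for all $\rho$ listed by $\textsc{Ranks}(X,R,P)$. There are at most $2k$ labels, so an item may belong to several children.

\begin{algorithm}[t]
\caption{$\textsc{Build}(A,P)$}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Let $R$ be the set of items seen in $r=3ksP^3$ independent uniform draws from $A$.
\STATE The cells of $A$ are the singletons of $R$ and the sets returned by $\textsc{Cells}(A\setminus R,R,2P)$.
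\STATE For each integer $b$, let $A_b$ be the set of items of $A\setminus R$ that have label $b$.
\STATE Make each nonempty $A_b$ a child of $A$, and call $\textsc{Build}(A_b,P)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Cover}(X)$}\label{alg:cover}
\begin{algorithmic}[1]
\STATE Visit the root. At each visited node $A$, visit the children $A_b$ for which $b$ is a label of $X$.
\STATE Move each item $l$ down from the root, passing to a visited child that contains $l$ as long as there is one.
\STATE Let $C(l)$ be the cell containing $l$ at the node where it stops.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:tree}
With probability at least $1-e^{-2P}$, $\textsc{Build}([n],P)$ uses $nP^{O(1)}$ probes, and the sizes of its nodes sum to $nP^{O(1)}$. In that case, for every bundle $X$, $\textsc{Cover}(X)$ uses $P^{O(1)}$ probes and $nP^{O(1)}$ time. It returns at most $K(P)=P^{O(1)}$ distinct cells, all $P$-regular for $X$.
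\end{lemma}

To learn $f_X$, we run $\textsc{Cover}(X)$ and group the items $l\notin X$ according to $C(l)$. We cut each group into blocks of sizes $1,2,4,\dots$ and a remainder, and apply Lemma~\ref{lm:lp} to $X$ and these blocks.

\begin{theorem}\label{thm:win}
Let $\mathcal X$ be a family of at most $nP$ bundles. With $nP^{O(1)}$ queries and $n^2P^{O(1)}$ time, we can compute functions $\widehat f_X$ such that, with probability at least $1-e^{-P}$,
\[
|\widehat f_X(T)-f_X(T)|\le(k+3)/P\qquad\text{for all }X\in\mathcal X\text{ and }T\subseteq[n]\setminus X.
\]
Each $\widehat f_X$ can be evaluated in time $nP^{O(1)}$.
\end{theorem}

\subsection{Proof Sketch}

Complete proofs are in Appendices~\ref{app:stab} and~\ref{app:win}. In each type, the references cut a node into short runs of items. A child lies within a few of these runs, so it is $P$ times smaller than its parent. The depth is therefore at most $\log_2P$, and branching $2k$ ways costs a factor $P^{O(1)}$ in total.

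Suppose a cell is not regular for $X$. Then, in some heavy type, the cell and $X$ lie deep inside the same gap between references. They have the same rank, hence a common label, and so the items of the cell move down to a visited child. Thus items stop only at regular cells. By Lemma~\ref{lm:swap}, it then matters only how many items $T$ takes from each group, and any such counts are realized by a union of blocks.

\section{An Efficient Algorithm for Total Variation Distance}\label{sec:tv}

Applying Theorem~\ref{thm:win} to singletons is not enough for total variation distance. It would require error $\epsilon/n$ per item, which would put $k$ back into the exponent of $n$. Instead, we estimate the probability of a whole cell and divide it equally among its items.

Order each cell of the tree arbitrarily, and write $C[h]$ for the bundle of the first $h$ items of a cell $C$. We apply Theorem~\ref{thm:win}, with a larger parameter, to all singletons and all bundles $C[h]$. Given a slate $S$, we run $\textsc{Cover}(S)$ with $S$ itself as the bundle. This needs no new queries, because its probes can be answered from the functions $\widehat f_{\{i\}}$. For $i\in S$ we then output
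\begin{equation}\label{eq:pred}
v(i)=\frac1h\,\widehat f_{C[h]}(S\setminus C),\qquad\text{where }C=C(i)\text{ and }h=|S\cap C|.
\end{equation}
A type of weight slightly below $1/P$ could contribute an error in every cell. We therefore use $2k+1$ widely spaced values of $P$ and take a majority. Appendix~\ref{app:tv} gives the details and proves our main result.

\begin{theorem}\label{thm:main}
For every $k$ there are a constant $C_k$ and an algorithm with the following guarantee. Let $0<\epsilon\le1/2$ and $\Gamma=(2^{\sqrt{\log_2n}}/\epsilon)^{C_k}$. For every $k$-MNL on $n$ items, the algorithm makes at most $n\Gamma$ queries, runs in time $n^2\Gamma$, and learns the model to accuracy $\epsilon$ with probability at least $0.99$. The predictor computes $\widehat D_S$ in time $n\Gamma$.
\end{theorem}

The predictor is a data structure. If running time is not a concern, the same queries also yield a $k$-MNL: enumerate rational parameters until they agree with the predictor to within $2\epsilon$ on all slates. The result has accuracy $3\epsilon$.

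\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose an algorithm learns every $k$-MNL on $n$ items to accuracy $1/3$ with probability at least $2/3$.
\begin{enumerate}
\item If it is non-adaptive, it makes $\Omega(n^{2k})$ queries.
\item If it only offers slates of at most $L$ items, it makes $\Omega((n/L)^{2k-1})$ queries.
\end{enumerate}
\end{theorem}

Both bounds come from two mixtures that agree on slates of fewer than $2k$ items and differ on a large slate. The proof is in Appendix~\ref{app:lower}.

\section{Concluding Remarks}

We have shown that the query complexity of learning a $k$-MNL on all slates is $n^{1+o(1)}$ for every fixed $k$ and $\epsilon$. The result is asymptotic in $n$. Our constant $C_k$ is at least exponential in $k$, and it involves {\L}ojasiewicz exponents that we have not estimated. Three questions remain open: whether the factor $2^{O(\sqrt{\log n})}$ can be made polylogarithmic, whether the exponent of $1/\epsilon$ can also be made independent of $k$, and whether a $k$-MNL can be output within the same running time.

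\appendix

\section{Stability Inequalities}\label{app:stab}

We need two inequalities about instances of constant size. In each case we prove an exact statement on a compact parameter space and then apply the {\L}ojasiewicz inequality.

\begin{fact}[{\cite[Corollary 2.6.7]{bcr}}]\label{fact}
Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $g$ vanishes wherever $f$ does, then $|g|\le C|f|^{c}$ for some constants $C,c>0$.
\end{fact}

The sets and functions below are built from rational functions by taking images, closures, minima and maxima. They are semialgebraic by the Tarski--Seidenberg theorem \cite[Chapter 2]{bcr}. The resulting constants depend only on $k$, and are built into the algorithm for that $k$.

\subsection{A Rigidity Inequality}

Let $m=2k+7$ and $B=\{1,\dots,m\}$, and let $u$ be one more item. A \emph{choice vector} $p$ lists the probabilities $p_T(i)$ for all $i\in T\subseteq B\cup\{u\}$. Let $p|_B$ be its restriction to $T\subseteq B$. Let $\Unif$, $\Inc$ and $\Dec$ be the choice vectors on $B$ that pick a uniform element, the largest element and the smallest element of each slate. Put
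\[
\mu_p(i,l)=p_{\{u,i\}}(u)+p_{\{u,l\}}(u)-2p_{\{u,i,l\}}(u).
\]
For an MNL, this is the probability that $u$ is ranked between $i$ and $l$. Define
\begin{align*}
\res(p)&=\min_{\substack{\alpha,\beta,\gamma\ge0\\ \alpha+\beta+\gamma=1}}\big\|p|_B-\alpha\Unif-\beta\Inc-\gamma\Dec\big\|_\infty+\big|2\mu_p(1,3)-\mu_p(1,2)-\mu_p(2,3)\big|,\\
\dev(p)&=\min\big\{\|p|_B-\Unif\|_\infty,\ \|p|_B-\Inc\|_\infty+\mu_p(1,3),\ \|p|_B-\Dec\|_\infty+\mu_p(1,3)\big\}.
\end{align*}
The residual $\res$ of a mixture can be estimated from probes. It controls the deviation $\dev$ of the hidden types.

\begin{lemma}\label{lm:rigid}
There is $c>0$ such that for all MNL choice vectors $p^1,\dots,p^k$ and all mixing weights $w$,
\[
\sum_jw_j\dev(p^j)=O\Big(\res\Big(\sum_jw_jp^j\Big)^{c}\Big).
\]
\end{lemma}

\begin{proof}
Let each $p^j$ range over the closure of the set of MNL choice vectors. By Fact~\ref{fact}, it suffices to show that if $D=\sum_jw_jp^j$ has residual $0$, then $\dev(p^j)=0$ whenever $w_j>0$. Discard the types of weight $0$. Each $p^j$ is a limit of MNLs, and we may assume that all ratios of item weights converge in $[0,\infty]$. We call these limits the ratios of type $j$. Write $D|_B=\alpha\Unif+\beta\Inc+\gamma\Dec$.

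\emph{Step 1: four items are treated alike by every type.}
Put $\pi_{ji}=p^j_B(i)$. Let $E$ be the set of $l\in\{2,\dots,m-1\}$ with $\pi_{jl}<1$ for all $j$. Each type excludes at most one item, so $|E|\ge k+5$. The matrix
\[
H_{il}=\sum_jw_j\,\pi_{ji}\,\frac{\pi_{jl}}{1-\pi_{jl}},\qquad i,l\in E,
\]
has rank at most $k$. For $i\ne l$ we have $p^j_{B\setminus\{l\}}(i)=\pi_{ji}/(1-\pi_{jl})$, and therefore
\[
H_{il}=D_{B\setminus\{l\}}(i)-D_B(i)=\frac{\alpha}{m(m-1)}=:h.
\]
So $H-h\mathbf 1\mathbf 1^\top$ is diagonal and has rank at most $k+1$. Hence there are $x_1<x_2<x_3<x_4$ in $E$ whose diagonal entries in $H$ also equal $h$. For any two of them, say $i$ and $l$,
\[
0=H_{ii}+H_{ll}-H_{il}-H_{li}=\sum_jw_j(\pi_{ji}-\pi_{jl})\Big(\frac{\pi_{ji}}{1-\pi_{ji}}-\frac{\pi_{jl}}{1-\pi_{jl}}\Big).
\]
Since $x/(1-x)$ is strictly increasing, $\pi_{jx_1}=\dots=\pi_{jx_4}=:\pi_j$ for every $j$. Let $J=\{j:\pi_j>0\}$ and $W=\sum_{j\in J}w_j$. In the types of $J$, all ratios among $x_1,\dots,x_4$ equal $1$.

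\emph{Step 2: $W=\alpha$.}
In the slate $\{x_1,x_2,x_3\}$, item $x_2$ has probability $\alpha/3$, of which $J$ contributes $W/3$. So $W\le\alpha$, and we may assume $\alpha>0$. Since $\sum_{j\in J}w_j\pi_j=\alpha/m$, the weighted mean of $\pi_j$ over $J$ is $\bar\pi=\alpha/(mW)$. Jensen's inequality for $x^2/(1-x)$ gives
\[
\frac{\alpha}{m(m-1)}=H_{x_2x_2}\ge W\frac{\bar\pi^2}{1-\bar\pi}=\frac\alpha m\cdot\frac{\bar\pi}{1-\bar\pi}.
\]
Thus $\bar\pi\le1/m$, which means $W\ge\alpha$. It follows that the types outside $J$ never pick $x_2$ from $\{x_1,x_2,x_3\}$, and hence never pick it from a larger slate.

\emph{Step 3: the types in $J$ are uniform.}
Let $l\in B\setminus\{x_1,\dots,x_4\}$, and let $\rho_j\in[0,\infty]$ be the ratio of $l$ to $x_2$ in type $j$. The probabilities of $x_2$ in $\{x_1,x_2,x_3,l\}$ and in $\{x_1,x_2,x_3,x_4,l\}$ are
\[
\sum_{j\in J}\frac{w_j}{3+\rho_j}=\frac\alpha4\qquad\text{and}\qquad\sum_{j\in J}\frac{w_j}{4+\rho_j}=\frac\alpha5.
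\]
We use the identity
\[
1+\frac{16}{3+\rho}-\frac{25}{4+\rho}=\frac{(\rho-1)^2}{(3+\rho)(4+\rho)},
\]
where both sides are $1$ at $\rho=\infty$. The weighted sum of the left side over $J$ is $\alpha+4\alpha-5\alpha=0$. So $\rho_j=1$, and $p^j|_B=\Unif$ for all $j\in J$.

\emph{Step 4: the other types are monotone.}
We now know that $\sum_{j\notin J}w_jp^j|_B=\beta\Inc+\gamma\Dec$. Fix $x<y<z$ in $B$. The probabilities that $y$ is ranked first and last among these three are
\[
p_{\{x,y,z\}}(y)\qquad\text{and}\qquad1-p_{\{x,y\}}(y)-p_{\{y,z\}}(y)+p_{\{x,y,z\}}(y).
\]
Both expressions are affine in $p$, nonnegative at every $p^j$, and zero at $\Inc$ and $\Dec$. So both vanish at $p^j$ for every $j\notin J$. By the first, one of $x,z$ is infinitely heavier than $y$. By the second, the other is then infinitely lighter than $y$. Consecutive triples share two items, so the direction is the same throughout $B$. Thus $p^j|_B\in\{\Inc,\Dec\}$.

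\emph{Step 5: the item $u$.}
If $j\in J$, then $\mu_{p^j}(i,l)$ is the same for all pairs in $B$. If $p^j|_B=\Inc$ and $i<l$, then $p^j_{\{u,i,l\}}(u)=p^j_{\{u,l\}}(u)$, and so $\mu_{p^j}(i,l)=p^j_{\{u,i\}}(u)-p^j_{\{u,l\}}(u)$. Hence $\mu_{p^j}(1,3)=\mu_{p^j}(1,2)+\mu_{p^j}(2,3)$, and the same holds for $\Dec$. The second term of $\res(D)$ therefore equals $\sum_{j\notin J}w_j\mu_{p^j}(1,3)$. Its summands are nonnegative, so they all vanish.
\end{proof}

\subsection{A Moment-Transportation Inequality}

Let $1\le q\le k$. For a probability measure $\nu$ on $[0,1]^q$ and $\mathbf t\in\{0,\dots,2k\}^q$, define
\[
G_{\mathbf t}(\nu)=\int\Big(1+\sum_{c:\,t_c>0}t_c\,\frac{y_c}{1-y_c}\Big)^{-1}\,\mathrm d\nu(y),
\]
with $1/\infty=0$. The integrand is $2k$-Lipschitz in each coordinate, because for $t_c\ge1$ its derivative in $y_c$ has absolute value at most $t_c/(1-y_c+t_cy_c)^2\le t_c$. Let $\tran$ be the transportation distance with respect to $\|\cdot\|_\infty$. The next lemma is an analogue, for these rational moments, of the inequalities for polynomial moments in \cite{wy,fl}.

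\begin{lemma}\label{lm:moment}
There is $c>0$ such that $\tran(\nu,\nu')=O(\max_{\mathbf t}|G_{\mathbf t}(\nu)-G_{\mathbf t}(\nu')|^{c})$ whenever $\nu$ and $\nu'$ have at most $k$ atoms each.
\end{lemma}

\begin{proof}
Parametrize the measures by their weights and atoms. By Fact~\ref{fact}, it suffices to show that equal moments force $\nu=\nu'$. Otherwise $\nu-\nu'$ has between $1$ and $2k$ atoms $y$, with masses $\kappa_y\ne0$. Let $F(y)=\{c:y_c<1\}$, and let $F$ be maximal under inclusion among these sets.

Take $t_c\in\{1,\dots,2k\}$ for $c\in F$ and $t_c=0$ otherwise. Only the atoms with $F(y)=F$ contribute, and we get
\[
\sum_{y:\,F(y)=F}\frac{\kappa_y}{1+\langle\mathbf t,z_y\rangle}=0,\qquad\text{where }z_y=\Big(\frac{y_c}{1-y_c}\Big)_{c\in F}.
\]
The vectors $z_y$ are distinct. Clearing denominators gives a polynomial of degree at most $2k-1$ that vanishes on a grid of side $2k$. So the identity holds for all real $\mathbf t$ near $0$. Choose $v$ such that the numbers $\langle v,z_y\rangle$ are distinct, put $\mathbf t=xv$, and expand in $x$. This gives $\sum_y\kappa_y\langle v,z_y\rangle^d=0$ for all $d\ge0$. A Vandermonde matrix with distinct nodes is invertible, so $\kappa_y=0$, a contradiction.
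\end{proof}

\section{Missing Details from Section~\ref{sec:win}}\label{app:win}

\subsection{Proof of Lemma~\ref{lm:swap}}

The types that are not $P$-heavy contribute at most $k/P$. Fix a heavy type, and scale its weights so that $a_j(X)=1$. We compare $1/(1+a_j(T))$ with $1/(1+a_j(T'))$.

If $T$ meets a non-flat set lying above $X$, then so does $T'$, and both values are at most $e^{-P}$. Otherwise, the items from non-flat sets have total weight at most $ne^{-P}\le1/P$ in each multiset. Deleting them raises each value by at most $1/P$. The remaining weights agree within a factor $e^{1/P}$, and $1/(1+e^x)$ is $\frac14$-Lipschitz. So the two values differ by at most $2/P$. \qed

\subsection{Proof of Lemma~\ref{lm:cells}}

\topic{The test}
Let $\eta=1/(2P^2)$. By Lemma~\ref{lm:rigid}, there is $\tau=P^{-O(1)}$ such that a residual of at most $3\tau$ forces $\dev(p^j)\le\eta/10$ for every $P$-heavy $j$. Given a tuple $(b_1,\dots,b_m)$ of distinct items of $A$, we estimate its residual with each $u\in R$ to within $\tau$. Probes of accuracy $\Omega(\tau)$ suffice for this. We \emph{accept} the tuple if all estimates are at most $2\tau$.

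For an accepted tuple and a $P$-heavy type $j$, exactly one of the following holds.
\begin{itemize}
\item[(a)] The positions of $b_1,\dots,b_m$ differ by at most $\eta$.
\item[(b)] The positions are monotone with gaps at least $1$, and no $\theta_j(u)$ with $u\in R$ lies in $I_j(\{b_1,b_3\})$.
\end{itemize}
Indeed, the choice probabilities on pairs show that closeness to $\Unif$ gives (a), and that closeness to $\Inc$ or $\Dec$ gives the gaps in (b). These two outcomes exclude each other, so the same one occurs for all $u$. In the second case, suppose $\theta_j(u)\in I_j(\{b_1,b_3\})$. Then $u$ is at distance at least $1$ from one endpoint, so
\[
\mu_{p^j}(1,3)\ge\big|p^j_{\{u,b_1\}}(u)-p^j_{\{u,b_3\}}(u)\big|\ge\frac e{1+e}-\frac12>\frac\eta{10},
\]
a contradiction.

\topic{Chains give pairs that can be merged}
A \emph{chain} is a sequence $b_1,\dots,b_{4P+m}$ in which every $m$ consecutive terms form an accepted tuple. Let $W_j$ be the set of reals within distance $2P$ of some $\theta_j(u)$, $u\in R$. Let $d_j(l,l')$ be the Lebesgue measure of $I_j(\{l,l'\})\cap W_j$. This is a pseudometric on items.

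We claim that the \emph{middle pair} $b_{2P+1},b_{2P+2}$ of a chain has $d_j\le\eta$ for every $P$-heavy $j$. Consecutive tuples overlap, so either all satisfy (a), or all satisfy (b) with the same direction. The first case is immediate. In the second, no member of $R$ has its position between those of $b_1$ and $b_{4P+3}$. The gaps are at least $1$, so the interval of the middle pair is disjoint from $W_j$.

\topic{Chains exist}
We show that any $M=(rP)^{O(1)}$ items contain a chain. Let $\sigma$ be a small constant multiple of $\tau$, and let $g=\ln(1/\sigma)$. Call a sequence \emph{good for $j$} in either of two cases:
\begin{itemize}
\item its positions in type $j$ differ by at most $\sigma$;
\item they are monotone with gaps at least $g$, and the interval they span is at distance at least $g$ from every $\theta_j(u)$, $u\in R$.
\end{itemize}
Subsequences of good sequences are good.

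Suppose an $m$-tuple is good for all $k$ types. In a type of the first kind, equalizing the $m$ weights changes every choice probability by $O(\sigma)$. A type of the second kind is within $O(\sigma)$ of $\Inc$ or $\Dec$, and its values of $\mu$ are at most $2\sigma$. So every residual is $O(\sigma)\le\tau$, and the tuple is accepted.

Next, let $Q=\lceil g/\sigma\rceil$ and $N=(r+1)Q\ell(\ell+2)$. We claim that a sequence of $N^2$ items has a subsequence of length $\ell$ that is good for a given type. By the Erd\H{o}s--Szekeres theorem \cite{es}, it has a weakly monotone subsequence of length $N$. The positions of $R$ cut the line into at most $r+1$ closed intervals, and one of them contains $Q\ell(\ell+2)$ terms of this subsequence. If some $\ell$ consecutive terms among these span at most $\sigma$, we are done. Otherwise, advancing $Q\ell$ terms moves the position by at least $g$. We then keep every $(Q\ell)$-th term and drop the first and last.

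Applying the claim once for each type, we can take $M=(rP/\sigma)^{O(4^k)}$. To find a chain among $M$ items, test all their $m$-tuples. Join two accepted tuples by an arc if the second is a shift of the first by one term, and find a walk of the required length by dynamic programming. This costs $(rP)^{O(1)}$.

\topic{Merging}
Start with the singletons of $A$. Whenever there are $M$ sets of the same size, find a chain among their representatives. Merge the two sets represented by its middle pair, and keep one of the two representatives. There are fewer than $|A|$ merges. All sizes are powers of two, so at most $M(1+\log_2n)$ sets remain at the end.

Let $C$ be a final set and $j$ a $P$-heavy type. By induction on the merges, each item of $C$ is within $d_j$-distance $\eta\log_2|C|$ of the representative. By \eqref{eq:P}, $I_j(C)\cap W_j$ has measure at most $2\eta P=1/P$. Suppose $I_j(C)$ is at distance less than $P$ from $\theta_j(u)$ for some $u\in R$. Then it contains a point whose $P$-neighborhood lies in $W_j$. So the smaller of $P$ and the length of $I_j(C)$ is at most $1/P$, and $C$ is flat. \qed

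\subsection{Proof of Lemma~\ref{lm:ranks}}

Let $P'$ be a sufficiently large constant power of $P$. Run $\textsc{Cells}(R\setminus X,\{X\},P')$, which returns at most $M_0=P^{O(1)}$ sets. Call a set \emph{large} if it has at least $2k$ items. The other sets contain at most $s:=2kM_0$ items in total. If no set is large, we list $0$, and both properties hold.

Otherwise, fix an item $u_c$ in each large set $C_c$, and put
\[
y_{jc}=\frac{a_j(u_c)}{a_j(u_c)+a_j(X)}.
\]
For a collection $F$ of at most $k$ large sets, let $\nu_F$ be the measure with mass $w_j$ at $(y_{jc})_{c\in F}$. Let $T$ consist of $t_c\le2k$ distinct items from each $C_c$, $c\in F$. Compare $T$ with the multiset that has $t_c$ copies of each $u_c$. Lemma~\ref{lm:swap} gives $|f_X(T)-G_{\mathbf t}(\nu_F)|\le(k+2)/P'$.

So probes give every moment $G_{\mathbf t}(\nu_F)$ to within $O(1/P')$. A grid search of size $P^{O(1)}$ finds a measure $\widehat\nu_F$ with at most $k$ atoms that fits them to within $O(1/P')$. By Lemma~\ref{lm:moment} and the choice of $P'$, we have $\tran(\widehat\nu_F,\nu_F)\le1/(30P)$.

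A \emph{pattern} $z$ assigns a bit $z_c$ to each large set. Type $j$ \emph{matches $z$ at $c$} if $|y_{jc}-z_c|<1/3$. Consider the $3$-Lipschitz function
\[
\psi_{z,F}(y)=\max\Big\{0,\ 1-3\max_{c\in F}|y_c-z_c|\Big\}.
\]
The pattern \emph{passes} if $\int\psi_{z,F}\,\mathrm d\widehat\nu_F\ge1/(2P)$ for all $F$ with $1\le|F|\le k$. For each passing pattern we list $\rho=\sum_cz_c|C_c|$.

Suppose $z$ passes. Then $\int\psi_{z,F}\,\mathrm d\nu_F\ge0.4/P>k/P'$ for every $F$, so some $P'$-heavy type matches $z$ throughout $F$. Consequently a single $P'$-heavy type $j$ matches $z$ everywhere. Otherwise, choosing one mismatch for each such type would give a contradicting $F$. By regularity, all items of $C_c$ are strictly heavier than $X$ in type $j$ when $z_c=1$, and strictly lighter when $z_c=0$. This proves Property 1.

A type matches at most one pattern, so at most $k$ patterns pass. The same argument applies to patterns on any subfamily of the large sets. We can therefore find all passing patterns by extending them one set at a time.

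Finally, let $j$ be as in Property 2. Then $(y_{jc})_c$ is within $e^{-P}$ of a pattern $z$. For every $F$,
\[
\int\psi_{z,F}\,\mathrm d\widehat\nu_F\ge\frac{1-3e^{-P}}P-\frac{0.1}P\ge\frac1{2P}.
\]
So $z$ passes. Since $j$ matches $z$ everywhere, $\rk_j(X)\in[\rho,\rho+s]$ for the corresponding $\rho$. \qed

\subsection{Proof of Lemma~\ref{lm:lp}}

Identify $T\subseteq[q]$ with its indicator vector, and let $z_{jc}=a_j(Y_c)/a_j(X)$. The target function is
\[
F(T)=\sum_j\frac{w_j}{1+\sum_{c\in T}z_{jc}}=\frac{N^*(T)}{Q^*(T)},\qquad Q^*(T)=\prod_j\Big(1+\sum_{c\in T}z_{jc}\Big).
\]
As multilinear polynomials, $N^*$ has degree at most $k-1$, and $Q^*$ has degree at most $k$, nonnegative coefficients and constant term $1$.

Let $d=2k-1$ and $\delta=1/(2P(2q+2)^d)$. Obtain probes $\widehat F(T)$ of accuracy $\delta$ for all $|T|\le d$. Find multilinear $N,Q$ with the properties just listed and with
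\[
|N(T)-\widehat F(T)Q(T)|\le\delta\,Q(T)\qquad\text{for all }|T|\le d.
\]
This is a linear program of size $q^{O(1)}$, and $(N^*,Q^*)$ is feasible. We output $N/Q$.

The polynomial $\Delta=NQ^*-N^*Q$ has degree at most $d$. Fix $S\subseteq[q]$. Both $Q$ and $Q^*$ are positive and monotone, so for $T\subseteq S$ with $|T|\le d$,
\[
|\Delta(T)|=Q(T)Q^*(T)\Big|\frac{N(T)}{Q(T)}-F(T)\Big|\le2\delta\,Q(S)Q^*(S).
\]
M\"obius inversion gives
\[
\Delta(S)=\sum_{U\subseteq S,\ |U|\le d}\ \sum_{T\subseteq U}(-1)^{|U\setminus T|}\Delta(T).
\]
The sum has at most $(2q+2)^d$ terms. Dividing by $Q(S)Q^*(S)$ yields $|N(S)/Q(S)-F(S)|\le1/P$. \qed

\subsection{Proof of Lemma~\ref{lm:tree}}

\topic{Size}
Fix a node $A$. For each type, sort $A$ by decreasing weight, breaking ties by index. A given run of $\lceil|A|/(3ksP)\rceil$ consecutive items misses $R$ with probability at most $e^{-P^2}$. So, except with probability $kne^{-P^2}$, every run without references has at most $|A|/(3ksP)$ items.

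Let $l\in A_b$. By Property 1 of Lemma~\ref{lm:ranks}, the number of references preceding $l$ lies in $[(b-1)s,(b+2)s)$ for one of the $k$ orders. Hence $A_b$ is covered by $3ks$ runs without references, and $|A_b|\le|A|/P$. We abort if this inequality ever fails.

By \eqref{eq:P}, the depth is at most $\log_Pn\le\log_2P$. Each item of a node enters at most $2k$ children. So the sizes of the nodes sum to at most
\[
n\sum_{h\le\log_2P}(2k)^h=nP^{O(1)}.
\]
A node costs $|A|P^{O(1)}$ probes by Lemmas~\ref{lm:cells} and~\ref{lm:ranks}. The probability of aborting is at most $n^2P^{O(1)}e^{-P^2}\le e^{-2P}$. Likewise, $\textsc{Cover}(X)$ visits $P^{O(1)}$ nodes, each with $P^{O(1)}$ references and cells. This bounds its cost and gives $K(P)$.

\topic{Regularity}
Suppose $l$ stops at the node $A$, and $C=C(l)$ is not $P$-regular for $X$. Then there is a $P$-heavy type $j$ in which $C$ is not flat and $\theta_j(X)$ is at distance less than $P$ from $I_j(C)$. Since $C$ is not a singleton, it was returned by $\textsc{Cells}(A\setminus R,R,2P)$. So every reference is at distance at least $2P$ from $I_j(C)$.

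It follows that, in type $j$, both $X$ and $l$ are at distance at least $P$ from all references, and no reference lies between them. Hence $\rk_j(X)=\rk_j(l)$. By Property 2 of Lemma~\ref{lm:ranks}, $b=\lfloor\rk_j(l)/s\rfloor$ is a label of both. Then $A_b$ is a visited child containing $l$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:win}}

Build the tree once, and fix $X\in\mathcal X$. Grouping the items $l\notin X$ by $C(l)$ partitions $[n]\setminus X$ into at most $K(P)$ groups, each $P$-regular for $X$. From each group, cut blocks of sizes $1,2,4,\dots$ for as long as possible, and let any remaining items form one more block. Every integer from $0$ to the size of the group is then a sum of sizes of distinct blocks. There are $q\le K(P)(1+\log_2n)=P^{O(1)}$ blocks in all, and we apply Lemma~\ref{lm:lp} to them.

Given $T$, form a union of blocks $T'$ with as many items as $T$ in each group. Let $\widehat f_X(T)$ be the interpolated value of $f_X(T')$. By Lemmas~\ref{lm:swap} and~\ref{lm:lp}, its error is at most $(k+3)/P$.

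We use $(n+|\mathcal X|)P^{O(1)}=nP^{O(1)}$ probes, all of accuracy $P^{-O(1)}$. Each is obtained from $P^{O(1)}$ fresh queries, and writing down a query takes time $O(n)$. The total failure probability is at most $nP^{O(1)}e^{-2P^2}+e^{-2P}\le e^{-P}$. We stop the algorithm if it exceeds its resource bounds. \qed

\section{Missing Details from Section~\ref{sec:tv}}\label{app:tv}

\subsection{The Algorithm}

Let $P_0$ be the smallest allowed value of $P$ that is at least $21/\epsilon$. For $0\le t\le2k$, put
\[
K_t=K(P_t),\qquad P_{t+1}=k(K_t+1)P_t.
\]
All these numbers are $P_0^{O(1)}$. Build one tree for each of $P_0,\dots,P_{2k}$. Let $\mathcal X$ consist of all singletons and all bundles $C[h]$ from these trees. By Lemma~\ref{lm:tree}, $|\mathcal X|\le nP_0^{O(1)}$.

Apply Theorem~\ref{thm:win} to $\mathcal X$, with parameter $P^*$ equal to a large constant power of $P_0$. This step builds its own tree, so $P^*$ does not affect $\mathcal X$ or the numbers $K_t$. We choose $P^*$ so that $|\mathcal X|\le nP^*$, and so that $\xi=(k+3)/P^*$ is at most $1/(K_tP_0)$ for all $t$.

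Given a slate $S$, run $\textsc{Cover}(S)$ in each of the $2k+1$ trees. By Lemma~\ref{lm:ranks}, each probe asks either for a value of some $f_{\{i\}}$, or for
\[
f_S(T)=1-\sum_{i\in T}f_{\{i\}}\big((S\cup T)\setminus\{i\}\big)\qquad\text{with }|T|=O(1).
\]
The learned functions answer these probes with error $O(\xi)$ for all $S$ simultaneously. For large enough $P^*$ this meets the required accuracy $P_t^{-O(1)}$. Since $\textsc{Cover}$ is deterministic, Lemma~\ref{lm:tree} applies to every slate.

Let $v_t\in\mathbb R^S$ be the vector \eqref{eq:pred} obtained from tree $t$. Select a vector $v_t$ that is within $\ell_1$ distance $14/P_0$ of at least $k+1$ of $v_0,\dots,v_{2k}$. Output a probability vector $\widehat D_S$ nearest to it in $\ell_1$.

\subsection{Error Analysis}

Call $t$ \emph{clean} if no mixing weight lies in $[1/P_{t+1},1/P_t)$. These intervals are disjoint, so at least $k+1$ indices are clean.

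\begin{lemma}\label{lm:clean}
If $t$ is clean, then $\|v_t-D_S\|_1\le7/P_0$ for every slate $S$.
\end{lemma}

\begin{proof}
Write $P=P_t$ and $K=K_t$. For $i\in S$, let $C=C(i)$ and $h_i=|S\cap C|$, and define
\[
p_j(i)=\frac{a_j(i)}{a_j(S)},\qquad e_j(i)=\frac{a_j(C[h_i])/h_i}{a_j(C[h_i])+a_j(S\setminus C)}.
\]
At most $K$ distinct cells occur, so $\sum_{i\in S}1/h_i\le K$. Therefore
\[
\Big\|v_t-\sum_jw_je_j\Big\|_1\le K\xi\le1/P_0.
\]
It remains to compare $\sum_jw_je_j$ with $D_S=\sum_jw_jp_j$.

Let $j$ be $P$-heavy. Suppose first that $C$ is flat in $j$. Then the numerator and denominator of $e_j(i)$ are within a factor $e^{1/P}$ of $a_j(i)$ and $a_j(S)$, respectively. So $|e_j(i)-p_j(i)|\le3p_j(i)/P$.

Suppose instead that $C$ is not flat in $j$. It is regular for $S$ and contains $i\in S$, so all its items have weight at most $e^{-P}a_j(S)$. Then $a_j(S\setminus C)\ge a_j(S)/2$ by \eqref{eq:P}, and both $e_j(i)$ and $p_j(i)$ lie in $[0,2e^{-P}]$. Summing over $i$ gives
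\[
\|e_j-p_j\|_1\le3/P+2ne^{-P}\le5/P.
\]

For any other type we use $\|e_j-p_j\|_1\le K+1$. Since $t$ is clean, these types have total weight at most $k/P_{t+1}$, so they contribute at most $1/P$. Adding the three errors proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All trees, all probes and the call to Theorem~\ref{thm:win} succeed with probability at least $1-(2k+2)e^{-P_0}\ge0.99$. Assume that they do.

By Lemma~\ref{lm:clean}, the vector of any clean index satisfies the selection rule. Conversely, any $k+1$ indices include a clean one, so the selected vector is within $21/P_0$ of $D_S$ in $\ell_1$. Passing to a nearest probability vector at most doubles this distance. Hence $\dtv(\widehat D_S,D_S)\le21/P_0\le\epsilon$.

The algorithm uses $nP_0^{O(1)}$ queries and $n^2P_0^{O(1)}$ time, and a prediction takes time $nP_0^{O(1)}$. Since $P_0=O(2^{\sqrt{\log_2n}}/\epsilon)$, the theorem follows.
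\end{proof}

\section{Missing Details from Section~\ref{sec:lower}}\label{app:lower}

\topic{Two mixtures}
Let $\lambda$ be a large constant, let $t\ge\lambda^{4k-2}$ be an integer, and put $x_i=\lambda^{2i-3}/t$ for $1\le i\le2k$. Note that $x_i\le1/\lambda$. Partial fractions give
\begin{equation}\label{eq:pf}
\frac{\prod_{h=0}^{2k-2}(y-h)}{\prod_{i}(1+yx_i)}=\sum_{i=1}^{2k}\frac{c_i}{1+yx_i},\qquad c_i=-\frac{\prod_{h=0}^{2k-2}(1+hx_i)}{\prod_{l\ne i}(x_i-x_l)}.
\end{equation}
The signs of the $c_i$ alternate, and $y=0$ shows that they sum to $0$. Put $Z=\sum_{i\text{ odd}}|c_i|=\sum_{i\text{ even}}|c_i|$.

Take one special item and $t$ ordinary items. Type $i$ gives weight $1$ to the special item and weight $x_i$ to each ordinary item. Let $D$ mix the odd types and $D'$ the even types, with mixing weights $|c_i|/Z$. Both are $k$-MNLs.

The two models agree on slates without the special item. On a slate with the special item and $y$ ordinary items, their total variation distance is the absolute value of \eqref{eq:pf} divided by $Z$. This is $0$ for $y\le2k-2$. It is always $O((y/t)^{2k-1})$, because
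\[
Z\ge|c_1|\ge\frac1{x_2\cdots x_{2k}}=\Omega(t^{2k-1}).
\]

As $\lambda\to\infty$, we have $|c_i|=(1+o(1))/(x_i^{i-1}x_{i+1}\cdots x_{2k})$ uniformly in $t$. So the mixing weights of types $1$ and $2$ tend to $1$. Also $tx_1=1/\lambda$ and $tx_2=\lambda$. We fix $\lambda$ so large that $D$ and $D'$ are at distance at least $0.9$ on the slate of all $t+1$ items. No predictor is then $1/3$-accurate for both. Hence the transcripts of a successful algorithm under the two models must be at total variation distance at least $1/3$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the algorithm make $Q$ queries, and assume that $n$ is large.

For Part 2, take $t=n-1$. The answers to any slate of at most $L$ items can be coupled to agree except with probability $O((L/n)^{2k-1})$. So $Q=\Omega((n/L)^{2k-1})$.

For Part 1, take $t=\lceil\lambda^{4k-2}\rceil$, and place the $t+1$ items on a uniformly random set $H\subseteq[n]$. Give every other item weight $\Lambda$ in all types. On slates not contained in $H$, the distance between the models tends to $0$ as $\Lambda\to\infty$. On slates of fewer than $2k$ items inside $H$, it is $0$. A fixed slate of at least $2k$ items lies inside $H$ with probability at most $((t+1)/n)^{2k}$.

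The queries of a non-adaptive algorithm are independent of $H$. So for some $H$ and large enough $\Lambda$, the transcripts are at distance at most $Q((t+1)/n)^{2k}+1/6$. This gives $Q=\Omega(n^{2k})$.
\end{proof}

\section{Other Related Work}

Oh and Shah \cite{os} learn mixtures of logits under non-degeneracy conditions, from data in which each user answers several comparisons. Zhao, Piech and Xia \cite{zpx} study identifiability when each user reports a full ranking. In our model each user makes a single choice. Step 1 of Lemma~\ref{lm:rigid} works with a low-rank matrix whose diagonal is unobserved, a situation familiar from mixtures of product distributions \cite{fos}.

\end{document}
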